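# Necessary and sufficient conditions for margin-closed vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary and sufficient conditions are given for a sub-process of a stationary Gaussian VAR($k$) process to be VAR($k$). This answers a question of Zhang, Joe and Nolde, who found two sufficient conditions. The result is then used to classify the VAR($k$) models with prescribed VAR($k$) margins on a partition into $n$ blocks. For two margins without a common root, all such models are obtained in closed form. For any $n$, if the roots of the margins are distinct and non-zero, the models fall into $2^{(n-1)q}$ families, where $q$ counts the roots up to complex conjugation. Every family attains every positive definite long-run covariance matrix compatible with the margins. For almost every such matrix there are at least $2^{(n-1)q}$ models, with equality near independence, and the earlier conditions account for at most $2^n$ of them.

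## 1 Introduction

A sub-process of a stationary Gaussian vector autoregressive process of order $k$, or VAR($k$), usually has a higher autoregressive order and a moving average part; see Zellner and Palm (1974) and Lütkepohl (1984). Cubadda et al. (2009) study restrictions that reduce these orders. When the margins are to be fitted first and their dependence afterwards, one wants every sub-process in a given partition to be VAR($k$) again. Zhang et al. (2022) call such models *margin-closed*.

Their Theorem 3.2 shows that a sub-process is VAR($k$) if the remaining variables do not help to predict it, either in forward time or in reversed time. They leave open the problem of finding a necessary and sufficient condition. The regime-switching models of Zhang et al. (2023) rest on the same theorem, and we know of no later improvement. Florens et al. (1993) study the link between noncausality and the Markov property of sub-processes. For finite Markov chains, the analogous problem is treated by Gurvits and Ledoux (2005) and Bielecki et al. (2013).

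The first aim of this paper is to solve the open problem for all dimensions and orders. The two known conditions turn out to be the extreme cases of one condition that is necessary and sufficient. Closure is also equivalent to a conditional independence relation over finitely many lags, whose exact number is found. A third equivalent condition is a block triangular representation that may be mixed causal–noncausal, of the kind studied by Gouriéroux and Jasiak (2017).

The second and larger aim is to find all joint models with given margins. Zhang et al. (2022) attach one binary label to each sub-process. We show that, for margins with distinct non-zero roots, there is a separate label for each pair consisting of a sub-process and a root of another sub-process. Every choice of these labels occurs, at every strength of dependence.

Several of the tools are classical. The invariant subspace argument for a single sub-process follows the idea of Sarason's (1965) lemma on semi-invariant subspaces and the reachability argument of linear systems theory. The reflection of roots in Lemma 2.2 is standard; see Lippi and Reichlin (1994) and Baggio and Ferrante (2016). The existence proof adapts the path-following argument of degree theory (Milnor, 1965).

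Section 2 collects spectral facts on VAR processes. Section 3 states the conditions for closure and the classification. Section 4 contains two examples, and Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

## 2 Gaussian VAR processes and their spectral densities

All processes are real, centred, stationary and Gaussian, and are identified with their laws. Let $L$ be the lag operator, $\mathbb D$ the open unit disc and $\mathbb T$ the unit circle. A $d$-variate process $\{Z_t\}$ is VAR($k$) if

$$\Phi(L)Z_t=\epsilon_t,\qquad \Phi(z)=I-\Phi_1z-\dots-\Phi_kz^k,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N_d(0,\Sigma),$$

where $\Sigma$ is positive definite and $\det\Phi(z)\ne0$ for $|z|\le1$. The matrix $\Phi_k$ may be singular or zero. The *characteristic polynomial* $\chi(z)=\det(z^k\Phi(1/z))$ is monic of degree $kd$. Its zeros lie in $\mathbb D$ and are called the *roots* of the process.

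Put $\Gamma(h)=\operatorname{Cov}(Z_{t+h},Z_t)$. The spectral density is $f(z)=\sum_h\Gamma(h)z^h$, extended from $\mathbb T$ as a rational function. The *long-run covariance matrix* is $\Omega=f(1)$. With $M^*(z)=M(1/z)^T$,

$$K:=f^{-1}=\Phi^*\Sigma^{-1}\Phi,\qquad \det K(z)=\frac{\chi(z)\chi(1/z)}{\det\Sigma}.\tag{1}$$

Hence the zeros of the polynomial $\det(z^kK(z))$ are the roots and the reciprocals of the non-zero roots, with multiplicity.

A *$k$-filter* is a real matrix polynomial of degree at most $k$. Let $\mathcal L_k$ be the class of functions $\sum_{|h|\le k}M_hz^h$ with real matrices $M_h$. We use the following form of the Fejér–Riesz theorem (Ephremidze and Lagvilava, 2010, Theorem 1).

**(FR)** *If $M\in\mathcal L_k$ is $m\times m$ and is non-negative definite of rank $r$ almost everywhere on $\mathbb T$, then $M=R^*R$ for an $r\times m$ $k$-filter $R$ that has rank $r$ throughout $\mathbb D$.*

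The cited theorem gives a complex factor, unique up to a constant unitary matrix. For real $M$, conjugating the coefficients gives another factor, so $R(0)^HR(0)$ is real. One may therefore take $R(0)$ real, and uniqueness then makes $R$ real.

By (1) and (FR), a process whose spectral density is positive definite on $\mathbb T$ is VAR($k$) if and only if $f^{-1}\in\mathcal L_k$. For rational $f$, since $f^*=f$, this holds exactly when $z^kf(z)^{-1}$ is analytic on the closed unit disc. Time reversal replaces $f$ by $f^T$, so it preserves the VAR($k$) property, the roots and $\Omega$.

Every $m\times m$ function $M\in\mathcal L_k$ that is positive definite on $\mathbb T$ is the inverse spectral density of a VAR($k$) process. We write $\chi[M]$ for the characteristic polynomial of that process. In particular, $\det(z^kM(z))$ has exactly $km$ zeros in $\mathbb D$.

When the roots are distinct and non-zero, partial fractions give a convenient parameterization. Let $\Lambda\subset\mathbb D\setminus\{0\}$ be a set of $kd$ points that is closed under conjugation. For $v_\lambda,w_\lambda\in\mathbb C^d$ with $v_{\bar\lambda}=\bar v_\lambda$ and $w_{\bar\lambda}=\bar w_\lambda$, consider

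$$f(z)=\sum_{\lambda\in\Lambda}\left\{\frac{v_\lambda w_\lambda^T}{1-\lambda z}+\frac{\lambda\,w_\lambda v_\lambda^T}{z-\lambda}\right\},\qquad F_h=\sum_{\lambda\in\Lambda}\left(\lambda^hv_\lambda w_\lambda^T-\lambda^{-h}w_\lambda v_\lambda^T\right).\tag{2}$$

**Lemma 2.1.** *(i) The spectral density of a VAR($k$) process with root set $\Lambda$ has the form (2), with uniquely determined non-zero matrices $v_\lambda w_\lambda^T$. Moreover $F_h=0$ for $|h|<k$, and $\Gamma(h)=\sum_\lambda\lambda^hv_\lambda w_\lambda^T$ for $h>-k$.*

*(ii) If $F_h=0$ for $|h|<k$ and $f+f^*$ is positive definite on $\mathbb T$, then the function $f$ in (2) is the spectral density of a VAR($k$) process.*

A *whitening filter* of a VAR($k$) process is a square $k$-filter $D$ with $D(1)=I$ and $DfD^*=\Omega$. Thus $D(L)Z_t$ is white noise with covariance matrix $\Omega$. One example is $\Phi(1)^{-1}\Phi(z)$.

**Lemma 2.2.** *Consider a VAR($k$) process with root set $\Lambda$ as above. Its whitening filters $D$ correspond one-to-one to the subsets $J\subseteq\Lambda$ that are closed under conjugation. The zeros of $\det D$ are simple, and they are $\lambda$ for $\lambda\in J$ and $1/\lambda$ for $\lambda\notin J$. Moreover,*

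$$D(1/\lambda)v_\lambda=0\quad(\lambda\notin J),\qquad D(\lambda)w_\lambda=0\quad(\lambda\in J).\tag{3}$$

We say that $D$ *reflects* the roots in $J$. For $d=1$ it is proportional to $\prod_{\lambda\notin J}(1-\lambda z)\prod_{\lambda\in J}(z-\lambda)$.

## 3 Characterization of closure under margins

Section 3.1 recalls the known conditions and shows that they are not necessary. Section 3.2 treats a single sub-process. Section 3.3 describes the joint models with prescribed margins.

### 3.1 Closure without the known conditions

Let $S$ be a non-empty proper subset of $\{1,\dots,d\}$ with complement $-S$, and put $r=d-|S|$. Define

$$V_t=(Z_{S,t}^T,\dots,Z_{S,t-k+1}^T)^T,\qquad W_t=(Z_{-S,t}^T,\dots,Z_{-S,t-k+1}^T)^T.$$

Zhang et al. (2022) prove that $\{Z_{S,t}\}$ is VAR($k$) under either of the following conditions.

- **Condition 1:** $[Z_{S,t}\perp W_{t-1}]\mid V_{t-1}$.
- **Condition 2:** $[Z_{S,t-k-1}\perp W_{t-1}]\mid V_{t-1}$.

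Condition 1 is equivalent to $\Phi_{S,-S}(z)=0$. Condition 2 is Condition 1 for the time-reversed process.

Now take independent $\mathcal N(0,1)$ innovations and the VAR(1) process

$$Z_{1,t}=\epsilon_{1,t},\qquad Z_{2,t}=Z_{1,t-1}+\epsilon_{2,t},\qquad Z_{3,t}=Z_{2,t-1}+\epsilon_{3,t}.\tag{4}$$

The sub-process for $S=\{2\}$ is white noise, and hence AR(1). Yet Condition 1 fails because of $Z_{1,t-1}$, and Condition 2 fails because of $Z_{3,t-1}$. The two conditions are violated by different parts of $W_{t-1}$. The next theorem shows that closure always comes from a division of this kind.

### 3.2 Necessary and sufficient conditional independence relations

**Theorem 3.1.** *Let $\{Z_t\}$ be any $d$-variate VAR($k$) process. The following statements are equivalent.*

*(a) The sub-process $\{Z_{S,t}\}$ is VAR($k$).*

*(b) There is a matrix $C$ with $kr$ columns such that, with $U_t=(V_t^T,(CW_t)^T)^T$,*

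$$[Z_{S,t}\perp CW_{t-1}]\mid V_{t-1}\qquad\text{and}\qquad[U_{t-2}\perp W_{t-1}]\mid U_{t-1}.$$

*(c) $[Z_{S,t}\perp(Z_{S,t-k-1},\dots,Z_{S,t-k-kr})]\mid V_{t-1}$.*

*(d) There is a $d\times d$ $k$-filter $A$ with $A_{S,-S}=0$ such that the vectors $A(L)Z_t$ are i.i.d. $\mathcal N_d(0,I)$.*

*For every $k$, $d$ and $S$, the number $kr$ of lags in (c) cannot be reduced.*

In (b), the choice $C=I$ gives Condition 1 and the choice $C=0$ gives Condition 2. When $k=r=1$ these are essentially the only choices, so in that case one of the two conditions is necessary. In (d), $\det A$ may have zeros on both sides of $\mathbb T$.

For the process (4), statement (b) holds with $CW_t=Z_{3,t}$. Statement (d) holds with

$$A(L)Z_t=\left(\frac{2Z_{1,t-1}-Z_{2,t}}{\sqrt2},\ \frac{Z_{2,t}}{\sqrt2},\ Z_{3,t}-Z_{2,t-1}\right)^T.$$

### 3.3 Margin-closed models with given margins

The next lemma relates closure to the roots. It uses the block matrix identities

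$$f_{SS}^{-1}=K_{SS}-K_{S,-S}K_{-S,-S}^{-1}K_{-S,S},\qquad \det K_{-S,-S}=\det f_{SS}\,\det K.\tag{5}$$

**Lemma 3.2.** *Let $\{Z_t\}$ be VAR($k$) and put $g(z)=z^{-k}f(z)$.*

*(i) If $\{Z_{S,t}\}$ is VAR($k$) with characteristic polynomial $\chi_S$, then $\chi=\chi_S\,\chi[K_{-S,-S}]$.*

*(ii) If $\chi$ has a divisor $\psi$ of degree $kr$ such that $g_{SS}$ is analytic at every zero of $\psi$, then $\{Z_{S,t}\}$ is VAR($k$).*

*Proof.* By (5), $\det(z^kK_{-S,-S})=\det g_{SS}\cdot\det(z^kK)$. Comparing zeros in $\mathbb D$ gives (i).

In (ii), the left side has exactly $kr$ zeros in $\mathbb D$, and $\psi$ already supplies $kr$ zeros on the right side. So $\det g_{SS}\ne0$ at the zeros of $\psi$, and $z^kK_{-S,-S}$ is invertible at all other points of the closed disc. The first fact makes $g_{SS}^{-1}=z^kf_{SS}^{-1}$ analytic at the zeros of $\psi$. The second fact and (5) make it analytic on the rest of the closed disc. ∎

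Fix a partition $\{S_1,\dots,S_n\}$ with $n\ge2$ and $d_i=|S_i|$. From now on, subscripts $i,j,l$ refer to its blocks. Prescribe a VAR($k$) margin on each $S_i$, with spectral density $f_{ii}$, characteristic polynomial $\chi_i$ and root set $\Lambda_i$.

A real symmetric matrix $\Omega$ is *admissible* if it is positive definite and $\Omega_{ii}=f_{ii}(1)$ for all $i$. The admissible matrices form an open convex set of dimension $p=\sum_{i<j}d_id_j$. Let $\Omega^\circ$ be the block diagonal one. Let $\mathcal M(\Omega)$ be the set of $d$-variate VAR($k$) models with the prescribed margins and long-run covariance matrix $\Omega$. Every margin-closed model with these margins lies in exactly one such set.

Suppose that the sets $\Lambda_i$ are pairwise disjoint. For a model in $\mathcal M(\Omega)$, each $\chi_i$ divides $\chi$ by Lemma 3.2(i), and the degrees add up to $kd$. Together with (1), this gives

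$$\chi=\chi_1\cdots\chi_n,\qquad \frac{\det f(z)}{\prod_i\det f_{ii}(z)}=\frac{\det\Omega}{\prod_i\det\Omega_{ii}}\quad\text{for all }z\in\mathbb T.\tag{6}$$

In this sense, closure forces the sub-processes to be equally dependent at all frequencies.

#### 3.3.1 Two sub-processes

**Theorem 3.3.** *Let $n=2$ and $\Lambda_1\cap\Lambda_2=\emptyset$. For every admissible $\Omega$, the set $\mathcal M(\Omega)$ consists exactly of the models with*

$$f_{ij}=D_i^{-1}\,\Omega_{ij}\,(D_j^*)^{-1}\quad\text{for all }i,j,\tag{7}$$

*where each $D_i$ is a whitening filter of margin $i$.*

Thus every joint model is obtained by whitening each margin with one of its own filters and correlating the two noises at lag zero. Repeated roots within a margin are allowed. The only positivity constraint is the one on the $d\times d$ matrix $\Omega$.

**Example 3.4** (common roots). The assumption $\Lambda_1\cap\Lambda_2=\emptyset$ cannot be dropped. With independent standard white noises $e_1$ and $e_2$, consider the VAR(1) process

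$$Z_{1,t}=e_{1,t},\qquad Z_{2,t}=\tfrac14Z_{2,t-1}+\tfrac12(Z_{1,t}-Z_{1,t-1})+\tfrac34e_{2,t}.$$

On $\mathbb T$ we have $\frac14|1-z|^2+\frac9{16}=|1-z/4|^2$, so both margins are white noise. The cross-spectrum $f_{21}(z)=\frac12(1-z)/(1-z/4)$ vanishes at $z=1$ but not identically. This is impossible in (7).

#### 3.3.2 Multiple sub-processes

For $n\ge3$, formula (7) characterizes a stronger form of closure.

**Theorem 3.5.** *Let $\Lambda_1,\dots,\Lambda_n$ be pairwise disjoint and let $\Omega$ be admissible. For a model in $\mathcal M(\Omega)$, the following statements are equivalent.*

*(a) The sub-process on $S_i\cup S_j$ is VAR($k$) for all $i\neq j$.*

*(b) The sub-process on every union of blocks is VAR($k$).*

*(c) Formula (7) holds for some whitening filters $D_1,\dots,D_n$ of the margins.*

*Conversely, every choice of whitening filters in (7) defines a model in $\mathcal M(\Omega)$.*

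To describe all of $\mathcal M(\Omega)$, assume that the $kd$ roots of the margins are distinct and non-zero. Put $\Lambda=\bigcup_i\Lambda_i$, and let $q$ be the number of roots with non-negative imaginary part. By (6) and Lemma 2.1, every model in $\mathcal M(\Omega)$ has the form (2). Write $v_{\lambda,i}$ and $w_{\lambda,i}$ for the $i$th blocks of $v_\lambda$ and $w_\lambda$.

A *labelling* $c$ assigns a value $c(\lambda,i)\in\{1,2\}$ to each pair with $\lambda\in\Lambda\setminus\Lambda_i$, subject to $c(\bar\lambda,i)=c(\lambda,i)$. There are $2^{(n-1)q}$ labellings. A model *has labelling $c$* if

$$v_{\lambda,i}=0\ \text{ whenever }c(\lambda,i)=1,\qquad w_{\lambda,i}=0\ \text{ whenever }c(\lambda,i)=2.$$

Given $c$ and $i\ne j$, let $D_{i|j}$ be the whitening filter of margin $i$ that reflects the roots $\lambda\in\Lambda_i$ with $c(\lambda,j)=2$.

**Theorem 3.6.** *Suppose that the roots of the margins are distinct and non-zero.*

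*(i) Every model in $\mathcal M(\Omega)$ has at least one labelling.*

*(ii) For every admissible $\Omega$ and every labelling $c$, some model in $\mathcal M(\Omega)$ has labelling $c$.*

*(iii) For Lebesgue-almost every admissible $\Omega$ and every $c$, some model in $\mathcal M(\Omega)$ has $c$ as its only labelling. For these $\Omega$,*

$$|\mathcal M(\Omega)|\ge2^{(n-1)q}.$$

*(iv) For $\Omega$ in a neighbourhood of $\Omega^\circ$, the model in (ii) is unique and depends analytically on $\Omega$. Uniformly on $\mathbb T$,*

$$f_{ij}=D_{i|j}^{-1}\,\Omega_{ij}\,(D_{j|i}^*)^{-1}+O(\|\Omega-\Omega^\circ\|^2),\qquad i\ne j.$$

*Hence $|\mathcal M(\Omega)|=2^{(n-1)q}$ almost everywhere in this neighbourhood.*

*(v) Sub-process $i$ satisfies Condition 1 if and only if $v_{\lambda,i}=0$ for all $\lambda\notin\Lambda_i$. It satisfies Condition 2 if and only if $w_{\lambda,i}=0$ for all $\lambda\notin\Lambda_i$. For every admissible $\Omega$, there are at most $2^n$ models in $\mathcal M(\Omega)$ in which each sub-process satisfies one of the two conditions.*

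The models of Zhang et al. (2022) therefore correspond to the labellings $c(\lambda,i)=c_i$ that ignore the root. For $d$ univariate margins with real roots, these are $2^d$ of the $2^{kd(d-1)}$ labellings.

The theorem also qualifies a remark at the end of Section 3.3.2 of that paper, according to which closure for the partition into singletons extends to margins of every dimension. Let $n\ge3$ and suppose that the $c_i$ are not all equal. Choose $l$ so that both values occur among the $c_i$ with $i\ne l$, and take a model from (iii). For $\lambda\in\Lambda_l$, both $v_\lambda$ and $w_\lambda$ have a non-zero block outside $S_l$. The spectral density of the sub-process on $-S_l$ then has a pole at $\lambda$. By (6), that sub-process is not VAR($k$).

## 4 Two examples

### 4.1 A bivariate VAR(2) model

Section 5.1 of Zhang et al. (2022) takes two AR(2) margins with unit variance. Their autocorrelations at lags 1 and 2 are $(-0.8,0.6)$ and $(0.6,0.5)$. To three decimals, the roots and innovation variances are

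$$\Lambda_1=\{-0.738,-0.150\},\quad\sigma_1^2=0.356,\qquad\Lambda_2=\{-0.289,0.758\},\quad\sigma_2^2=0.609.$$

By Theorem 3.3 and Lemma 2.2, the VAR(2) models with these margins are exactly those with

$$f_{12}(z)=\frac{\rho\,\sigma_1\sigma_2}{a_1(z)\,a_2(1/z)},\qquad a_i(z)=\prod_{\lambda\in\Lambda_i\setminus J_i}(1-\lambda z)\prod_{\lambda\in J_i}(z-\lambda),$$

where $J_i\subseteq\Lambda_i$ and $\rho\in(-1,1)$ is the long-run correlation. This gives sixteen one-parameter families.

For $\rho\ne0$, margin 1 satisfies Condition 1 exactly when $J_2=\emptyset$, and Condition 2 exactly when $J_2=\Lambda_2$. The same holds with the indices exchanged. The four cases in that paper are thus four of the sixteen families. In the four families with $|J_1|=|J_2|=1$, neither margin satisfies either condition.

### 4.2 A trivariate VAR(1) model

Let $\xi_t$ be a VAR(1) process with coefficient matrix $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, where the $\lambda_j$ are distinct and non-zero. Give it unit variances and a common contemporaneous correlation $\rho\neq0$, which is possible for small $|\rho|$. With indices taken modulo 3, put

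$$Z_{i,t}=\xi_{i,t}-\rho\,\xi_{i+1,t}.$$

This transformation has determinant $1-\rho^3\neq0$, so $\{Z_t\}$ is VAR(1). Since $\operatorname{Cov}(\xi_{i+1,t},Z_{i,t})=0$, we get $\operatorname{Cov}(Z_{i,t+h},Z_{i,t})=(1-\rho^2)\lambda_i^h$ for $h\ge0$. All three margins are therefore AR(1).

Here $v_{\lambda_j,i}$ is the coefficient of $\xi_{j,t}$ in $Z_{i,t}$, and $w_{\lambda_j,i}=\operatorname{Cov}(\xi_{j,t},Z_{i,t})$. Thus $v_{\lambda_{i+1},i}=-\rho$ and $w_{\lambda_{i+2},i}=\rho-\rho^2$ are both non-zero. By Theorem 3.6(v), no margin satisfies either condition. No bivariate sub-process is VAR(1), because its spectral density has poles at all three roots. This model lies outside both the earlier class and the class (7).

## 5 Discussion

Theorem 3.1 decides whether a sub-process of a Gaussian VAR($k$) process is VAR($k$), with no assumption on the roots. Applied to each block, it decides closure with respect to any partition.

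The classification results assume that different margins share no root, and Example 3.4 shows that other models appear when they do. Theorem 3.6 also assumes that the roots are simple and non-zero. For $n\ge3$, existence is proved for every admissible $\Omega$, but uniqueness for a general labelling is proved only near independence.

For model fitting, the labelling can take the place of the condition labels of Zhang et al. (2022) as a discrete hyperparameter. The families (7) are in closed form and have the same number $p$ of cross-dependence parameters as the earlier models. Selecting the labelling from data is not studied here.

## Appendix A Proofs of the lemmas in Section 2

One elementary fact is used repeatedly. If the determinant of an analytic matrix function $M$ has a simple zero at $\mu$, then $\ker M(\mu)$ is one-dimensional. Moreover, $M^{-1}$ has a simple pole at $\mu$ whose residue has column space $\ker M(\mu)$.

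**Proof of Lemma 2.1.** Direct calculation from (2) gives $F_{-h}=-F_h^T$, $f-f^*=F_0$, and

$$f(z)=\sum_{h\ge0}F_hz^h\ \text{ near }0,\qquad f(z)=-\sum_{h\ge1}F_{-h}z^{-h}\ \text{ near }\infty.\tag{8}$$

(i) The matrix polynomial $z^kK$ has degree at most $2k$. Its determinant has the $2kd$ simple zeros $\lambda$ and $1/\lambda$, $\lambda\in\Lambda$. Hence its coefficients of $z^0$ and $z^{2k}$ are invertible. So $f=z^k(z^kK)^{-1}$ is $O(z^k)$ at $0$ and $O(z^{-k})$ at $\infty$, and its poles are simple with residues of rank one.

Write the residue at $\lambda$ as $\lambda w_\lambda v_\lambda^T$. Since $f$ has real coefficients, the vectors can be chosen compatibly with conjugation. Since $f=f^*$, the principal part at $1/\lambda$ is $v_\lambda w_\lambda^T/(1-\lambda z)$. As $f(\infty)=0$, the function $f$ is the sum of its principal parts, which is (2).

By (8), $F_h=0$ for $|h|<k$. Expanding (2) on $\mathbb T$ gives the formula for $\Gamma(h)$ when $h\ge0$. For $-k<h<0$ it follows from $\Gamma(h)=\Gamma(-h)^T$ and $F_h=0$.

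(ii) Since $F_0=0$, we have $f=f^*$. So $f$ is a positive definite spectral density with real Fourier coefficients. By (8), $g=z^{-k}f$ is analytic on the closed disc except for simple poles in $\Lambda$ with residues of rank at most one. Every minor of $g$ therefore has at most simple poles, all in $\Lambda$.

On $\mathbb T$, the function $\det g=z^{-kd}\det f$ has winding number $-kd$. By the argument principle, $\det g$ has a pole at each of the $kd$ points of $\Lambda$ and no zero in $\mathbb D$. Hence $z^kf^{-1}=\operatorname{adj}g/\det g$ is analytic on the closed disc. ∎

**Proof of Lemma 2.2.** Call a complex $d\times d$ polynomial $A$ of degree at most $k$ a *factor* if $A^HA=K$ on $\mathbb T$. Let $\bar A$ be the polynomial with conjugated coefficients. Then $\bar A$ is also a factor, and

$$z^kK(z)=\{z^k\bar A(1/z)^T\}A(z).$$

Counting zeros shows that $\det A$ has degree $kd$, so the leading coefficient of $A$ is invertible. It also shows that $\det A$ has a simple zero at exactly one point of each pair $\{\lambda,1/\bar\lambda\}$. At such a zero $\mu$ we have $\ker A(\mu)=\ker K(\mu)$, which is the column space of the residue of $f$ at $\mu$. By (2), this space is spanned by $w_\lambda$ if $\mu=\lambda$, and by $v_\lambda$ if $\mu=1/\lambda$.

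Start from the factor $\Sigma^{-1/2}\Phi$, whose determinant vanishes at the points $1/\lambda$. Given a zero $\mu$, multiply on the left by a unitary matrix so that the first row vanishes at $\mu$. Then multiply that row by $(1-\bar\mu z)/(z-\mu)$, which has modulus one on $\mathbb T$. The result is a factor in which $\mu$ is replaced by $1/\bar\mu$. Doing this for all $\mu=1/\lambda$ with $\lambda\in J$ gives a factor $A$ with the required zeros.

If a factor $A'$ has the same zeros as $A$, it has the same kernels there. Then $A'A^{-1}$ has no pole, finite or infinite, and is constant. So $D=A(1)^{-1}A$ depends only on $J$. Taking $A'=\bar A$ shows that $D$ is real. Since $DfD^*$ is constant, $D$ is a whitening filter, and it satisfies (3).

Conversely, if $D$ is a whitening filter, then $\Omega^{-1/2}D$ is a real factor. Its zeros therefore come from a set $J$ that is closed under conjugation. ∎

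## Appendix B Proofs of the theorems in Section 3

### B.1 A single sub-process

**Proof of Theorem 3.1.** The process $X_t=(V_t^T,W_t^T)^T$ is Markov and has a positive definite covariance matrix. Define a linear map $T$ on $\mathbb R^{kd}$ by $\mathbb E[a^TX_{t-1}\mid X_t]=(Ta)^TX_t$. Let $\nu_t=Z_{S,t}-\mathbb E[Z_{S,t}\mid V_{t-1}]$, and put

$$\mathcal V=\mathbb R^{k|S|}\times\{0\},\qquad \mathcal N=\{a:\operatorname{Cov}(a^TX_{t-1},\nu_t)=0\},\qquad \mathcal G_j=\mathcal V+T\mathcal V+\dots+T^j\mathcal V.$$

Then $\mathcal V\subseteq\mathcal N$. Since $\nu_t$ is a function of $(X_{t-1},X_t)$, the Markov property gives

$$\operatorname{Cov}(a^TX_{t-1-h},\nu_t)=\operatorname{Cov}\big((T^ha)^TX_{t-1},\nu_t\big),\qquad h\ge0.$$

Thus $\nu_t$ is uncorrelated with $Z_{S,t-1},\dots,Z_{S,t-k-j}$ if and only if $\mathcal G_j\subseteq\mathcal N$.

*(a) ⇔ (c).* Since $\mathcal G_{j+1}=\mathcal V+T\mathcal G_j$, the increasing sequence $\mathcal G_j$ is constant once two consecutive terms agree. The codimension of $\mathcal V$ is $kr$, so $\mathcal G_j=\mathcal G_{kr}$ for $j\ge kr$. Statement (c) says that $\mathcal G_{kr}\subseteq\mathcal N$. It therefore holds if and only if $\nu_t$ is uncorrelated with the whole past of the sub-process. This is true under (a). Conversely, it makes $\nu_t$ a non-singular white noise obtained from $Z_{S,t}$ by a $k$-filter, so that $f_{SS}^{-1}\in\mathcal L_k$.

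*(b) ⇔ (c).* The linear functions of $U_t$ are the $a^TX_t$ with $a$ in a subspace $\mathcal U\supseteq\mathcal V$, and every such subspace arises from some $C$. The first relation in (b) says that $\mathcal U\subseteq\mathcal N$. The second says that $T\mathcal U\subseteq\mathcal U$. The smallest $T$-invariant subspace containing $\mathcal V$ is $\mathcal G_{kr}$. So a suitable $\mathcal U$ exists if and only if $\mathcal G_{kr}\subseteq\mathcal N$.

*(a) ⇒ (d).* List the variables in $S$ first, and write $f_{SS}^{-1}=A_1^*A_1$ with a square $k$-filter $A_1$. By (5),

$$M:=K-\begin{pmatrix}f_{SS}^{-1}&0\\0&0\end{pmatrix}=\begin{pmatrix}K_{S,-S}\\K_{-S,-S}\end{pmatrix}K_{-S,-S}^{-1}\begin{pmatrix}K_{-S,S}&K_{-S,-S}\end{pmatrix}.$$

The first expression shows that $M\in\mathcal L_k$. The second shows that $M$ is non-negative definite of rank $r$ on $\mathbb T$. By (FR), $M=R^*R$ for an $r\times d$ $k$-filter $R$. Let $A$ consist of the rows $(A_1\ \ 0)$ followed by $R$. Then $A^*A=K$, and so $AfA^*=I$.

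*(d) ⇒ (a).* The $(S,S)$ block of $AfA^*=I$ gives $f_{SS}^{-1}=A_{SS}^*A_{SS}\in\mathcal L_k$.

*Sharpness.* Take $0<\theta<1$, independent standard innovations and $r+1$ variables indexed modulo $r+1$, with $Z_{j,t}=\theta Z_{j+1,t-k}+\epsilon_{j,t}$. Then

$$Z_{0,t}=\theta^{r+1}Z_{0,t-k(r+1)}+\sum_{j=0}^r\theta^j\epsilon_{j,t-jk},$$

and the sum is white noise. The autocorrelations of $Z_{0,t}$ vanish at lags $1,\dots,k+kr-1$ but not at lag $k+kr$. Let $S$ consist of this variable and $|S|-1$ further independent white noises. Then (c) fails, but it holds once its last lag is removed. ∎

### B.2 Block diagonal representations

**Proof of Theorems 3.3 and 3.5.** For $n=2$, statement (a) of Theorem 3.5 always holds. It is therefore enough to prove Theorem 3.5.

*(c) ⇒ (b), and the converse statement.* For a union $S$ of blocks, let $D_S$ be the block diagonal matrix of the corresponding filters. Under (7), $f$ is positive definite on $\mathbb T$ and $f_{SS}^{-1}=D_S^*\Omega_{SS}^{-1}D_S\in\mathcal L_k$. Also $f(1)=\Omega$, and the diagonal blocks of $f$ are the prescribed ones.

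*(a) ⇔ (b).* Assume (a). By (6), the sub-process on $S_i\cup S_j$ has characteristic polynomial $\chi_i\chi_j$. So the poles of $z^{-k}f_{ij}$ in $\mathbb D$ lie in $\Lambda_i\cup\Lambda_j$, and this is also true for $i=j$. For a proper union $S$ of blocks, Lemma 3.2(ii) now applies with $\psi$ equal to the product of the $\chi_l$ over the blocks outside $S$. This gives (b). The reverse implication is trivial.

*(b) ⇒ (c).* Apply Theorem 3.1(d) with $S=-S_i$. It gives $K=A^*A$, where the $i$th block column of $A$ vanishes outside the diagonal block. Denote the blocks in the $i$th block row of this $A$ by $N_{ij}$, and put $B_i=N_{ii}$. Then

$$K_{ii}=B_i^*B_i,\qquad K_{ij}=B_i^*N_{ij}.$$

By (6), the sub-process on $-S_i$ has characteristic polynomial $\chi/\chi_i$. So Lemma 3.2(i) gives $\chi[K_{ii}]=\chi_i$.

Let $\Lambda_j^{\pm}$ consist of the points of $\Lambda_j$ and their reciprocals, with $1/0=\infty$. We claim that, for any $k$-filter $N$, all poles of $NB_j^{-1}$ on the Riemann sphere lie in $\Lambda_j^\pm$. Indeed,

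$$\det\{z^kB_j(1/z)\}\,\det B_j(z)=\det\{z^kK_{jj}(z)\},$$

and the right side vanishes only in $\Lambda_j^\pm$. This proves the claim for finite poles. If $\infty\notin\Lambda_j^\pm$, then the right side is non-zero at $z=0$. The coefficient of $z^k$ in $B_j$ is then invertible, so $NB_j^{-1}$ is bounded at $\infty$.

For $i\ne j$, the identity $K_{ij}=K_{ji}^*$ gives

$$P_{ij}:=(B_i^*)^{-1}K_{ij}B_j^{-1}=N_{ij}B_j^{-1}=(N_{ji}B_i^{-1})^*.$$

By the claim, the poles of $P_{ij}$ lie in $\Lambda_i^\pm\cap\Lambda_j^\pm=\emptyset$. So $P_{ij}$ is constant. With $P_{ii}=I$ and $B=\operatorname{diag}(B_1,\dots,B_n)$, we obtain $K=B^*PB$ for a constant matrix $P$. The block diagonal filter $D=B(1)^{-1}B$ then satisfies $K=D^*K(1)D=D^*\Omega^{-1}D$, which is (7). ∎

### B.3 General labellings

**Proof of Theorem 3.6.** For a fixed labelling, the models are written as the solutions of a square polynomial system. This system is non-singular at independence, and (6) confines its solutions to a compact set. The solution at independence can then be continued to any admissible $\Omega$.

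**Step 1: coordinates, and proof of (i).** For $\lambda\in\Lambda_l$, fix non-zero vectors $v_\lambda^\circ,w_\lambda^\circ\in\mathbb C^{d_l}$ by applying Lemma 2.1(i) to margin $l$. For a model in $\mathcal M(\Omega)$, comparison of the residues in the diagonal blocks of (2) gives

$$v_{\lambda,l}w_{\lambda,l}^T=v_\lambda^\circ w_\lambda^{\circ T},\qquad v_{\lambda,i}w_{\lambda,i}^T=0\quad(i\ne l).$$

The second relation proves (i). By the first, we can rescale $v_\lambda$ and $w_\lambda$ so that $v_{\lambda,l}=v_\lambda^\circ$ and $w_{\lambda,l}=w_\lambda^\circ$.

Fix a labelling $c$. For $\lambda\notin\Lambda_i$, let $x_{\lambda,i}$ be the block that is not required to vanish. Thus $x_{\lambda,i}=w_{\lambda,i}$ if $c(\lambda,i)=1$, and $x_{\lambda,i}=v_{\lambda,i}$ if $c(\lambda,i)=2$. The families $x=(x_{\lambda,i})$ with $x_{\bar\lambda,i}=\bar x_{\lambda,i}$ form a real vector space of dimension $\sum_lkd_l(d-d_l)=2kp$. We identify it with $\mathbb R^{2kp}$.

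Each $x$ defines a function $f_x$ through (2), and $f_x$ has the prescribed diagonal blocks. The residue of $f_x$ at $\lambda\in\Lambda_l$ contains the blocks $\lambda w_\lambda^\circ v_{\lambda,i}^T$ and $\lambda w_{\lambda,i}v_\lambda^{\circ T}$. So $x$ can be recovered linearly from $f_x$.

Define the polynomial map $\Psi:\mathbb R^{2kp}\to\mathbb R^{2kp}$ and the vector $y(\Omega)$ by

$$\Psi(x)=\Big(\big((F_h)_{ij}\big)_{|h|<k},\ (f_x)_{ij}(1)\Big)_{i<j},\qquad y(\Omega)=\big(0,\ \Omega_{ij}\big)_{i<j}.$$

Let $\mathcal O$ be the open set of those $x$ for which $f_x+f_x^*$ is positive definite on $\mathbb T$. Then $0\in\mathcal O$ and $\Psi(0)=0$.

For $|h|<k$, the diagonal blocks of $F_h$ vanish by Lemma 2.1(i) applied to the margins. The lower blocks are determined by the upper ones through $F_{-h}=-F_h^T$. By Lemma 2.1, the models in $\mathcal M(\Omega)$ with labelling $c$ therefore correspond one-to-one to the solutions of

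$$\Psi(x)=y(\Omega),\qquad x\in\mathcal O.\tag{9}$$

**Step 2: the derivative at zero.** For $i<j$, let $\ell_{ij}$ be the sum of the terms of $(f_x)_{ij}$ with $\lambda\in\Lambda_i\cup\Lambda_j$. These terms are linear in $x$, and all other terms are homogeneous quadratic. The terms of $\ell_{ij}$ are as follows.

| Root | Label | Term |
|---|---|---|
| $\lambda\in\Lambda_i$ | $c(\lambda,j)=1$ | $v_\lambda^\circ x_{\lambda,j}^T/(1-\lambda z)$ |
| $\lambda\in\Lambda_i$ | $c(\lambda,j)=2$ | $\lambda w_\lambda^\circ x_{\lambda,j}^T/(z-\lambda)$ |
| $\lambda\in\Lambda_j$ | $c(\lambda,i)=1$ | $\lambda x_{\lambda,i}v_\lambda^{\circ T}/(z-\lambda)$ |
| $\lambda\in\Lambda_j$ | $c(\lambda,i)=2$ | $x_{\lambda,i}w_\lambda^{\circ T}/(1-\lambda z)$ |

By (3), left multiplication by $D_{i|j}$ removes the poles in the first two rows. Right multiplication by $D_{j|i}^*$ removes those in the last two.

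Suppose that $\Psi'(0)x=y(\Omega)$. The expansions (8) hold term by term, so $\ell_{ij}$ is $O(z^k)$ at $0$ and $O(z^{-k})$ at $\infty$. Also $\ell_{ij}(1)=\Omega_{ij}$. Hence $D_{i|j}\ell_{ij}D_{j|i}^*$ has no pole on the Riemann sphere, and

$$\ell_{ij}=D_{i|j}^{-1}\,\Omega_{ij}\,(D_{j|i}^*)^{-1}.\tag{10}$$

For $\Omega=\Omega^\circ$ this gives $\ell_{ij}=0$ for all $i<j$, and so $x=0$. Thus $\Psi'(0)$ is invertible. When $n=2$ there are no quadratic terms, so $\Psi$ itself is linear and invertible.

Let $\lambda\in\Lambda_i$, and let $\mu\in\{\lambda,1/\lambda\}$ be the corresponding zero of $\det D_{i|j}$. The matrix $D_{j|i}^*(\mu)$ is invertible. By (10), $x_{\lambda,j}=0$ if and only if $(\operatorname{Res}_\mu D_{i|j}^{-1})\,\Omega_{ij}=0$, which is a non-trivial linear condition on $\Omega_{ij}$. The case $\lambda\in\Lambda_j$ is symmetric. Hence every block of $\Psi'(0)^{-1}y(\Omega)$ is non-zero, provided that $\Omega-\Omega^\circ$ avoids a finite union $\mathcal H$ of proper subspaces of $\mathbb R^p$.

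**Step 3: compactness, and proof of (iv).** Let $\Omega$ range over a compact set of admissible matrices, and let $x$ solve (9). On $\mathbb T$, the trace of $f_x$ is determined by the margins, and $\det f_x$ is bounded away from zero by (6). So there is a constant $\delta>0$, independent of $x$ and $\Omega$, such that

$$\delta I\le f_x(z)\le\delta^{-1}I\qquad(z\in\mathbb T).$$

The functions $f_x$ lie in a fixed finite-dimensional space, and $x$ depends linearly on $f_x$. The upper bound therefore shows that $x$ is bounded. The lower bound shows that limits of solutions stay in $\mathcal O$. So the set of these pairs $(x,\Omega)$ is compact.

For $\Omega=\Omega^\circ$, put $f_0=\operatorname{diag}(f_{11},\dots,f_{nn})$. On $\mathbb T$, the positive definite matrix $f_0^{-1/2}f_xf_0^{-1/2}$ has trace $d$, and it has determinant $1$ by (6). By the equality case of the arithmetic–geometric mean inequality, it is the identity. So $x=0$ is the only solution of (9) for $\Omega^\circ$.

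By Step 2, $\Psi$ is an analytic diffeomorphism on a neighbourhood of $0$ in $\mathcal O$. For $\Omega$ close to $\Omega^\circ$, all solutions of (9) lie in this neighbourhood, since otherwise compactness would give a non-zero solution for $\Omega^\circ$. This proves uniqueness and analyticity in (iv), and (10) gives the expansion. The count in (iv) follows from (i) once (iii) is proved.

**Step 4: continuation, and proof of (ii).** Fix an admissible $\Omega$, and put $\Omega_s=\Omega^\circ+s(\Omega-\Omega^\circ)$ for $0\le s\le1$. Then $y(\Omega_s)=s\,y(\Omega)$. By Step 3, the set

$$\mathcal E=\{(x,s)\in\mathcal O\times[0,1]:\Psi(x)=s\,y(\Omega)\}$$

is compact, and its only point with $s=0$ is the origin.

Consider the equation $\Psi(x)=s\,y(\Omega)$ in $\mathbb C^{2kp+1}$. Since $\Psi'(0)$ is invertible, its solution set near the origin is a smooth curve with local coordinate $s$. Exactly one irreducible component passes through the origin, and this component is invariant under conjugation.

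The normalization of its projective closure is a compact Riemann surface on which $x$ and $s$ are meromorphic. The origin is a smooth point, so it has a single preimage. Conjugation lifts to an antiholomorphic involution that fixes this preimage. The fixed set of such an involution is a disjoint union of real-analytic circles, and on these circles $x$ and $s$ are real wherever they are finite.

Parameterize the circle through the origin analytically and regularly by $\tau$, with period $1$ and injectively on $[0,1)$. Arrange that $(x(0),s(0))=(0,0)$ and $s'(0)>0$. Let $\tau_1$ be the supremum of those $\tau\in[0,1]$ for which the path stays in $\mathcal E$ on $[0,\tau]$.

We have $\tau_1>0$ because $\mathcal O$ is open. We have $\tau_1<1$ because $s<0$ just before $\tau=1$. By compactness, the path is finite at $\tau_1$ and lies in $\mathcal E$ there. If $s(\tau_1)=0$, the path would be back at the origin, contrary to injectivity. If $0<s(\tau_1)<1$, it would stay in $\mathcal E$ beyond $\tau_1$. Hence $s(\tau_1)=1$, and $x(\tau_1)$ solves (9). This proves (ii).

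**Step 5: proof of (iii).** Let $\mathcal B$ be the set of admissible matrices for which (9) has no solution with all blocks $x_{\lambda,i}$ non-zero. Its complement in the admissible set is a continuous image of a $\sigma$-compact set, so $\mathcal B$ is Borel.

Suppose that $\Omega-\Omega^\circ\notin\mathcal H$. The path in Step 4 has derivative $x'(0)=s'(0)\Psi'(0)^{-1}y(\Omega)$, and every block of this vector is non-zero. So each block $x_{\lambda,i}(\tau)$ is analytic on $[0,\tau_1]$ and not identically zero. It therefore vanishes at only finitely many points. Since $s(\tau)$ takes every value in $[0,1]$, the segment from $\Omega^\circ$ to $\Omega$ meets $\mathcal B$ in a finite set.

Thus every ray from $\Omega^\circ$ with direction outside $\mathcal H$ meets $\mathcal B$ in a countable set. Integration in polar coordinates shows that $\mathcal B$ is null. A model whose blocks $x_{\lambda,i}$ are all non-zero has no labelling other than $c$. There are finitely many labellings, so (iii) follows.

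**Step 6: proof of (v).** Let $\Phi^{(i)}$ be the autoregressive polynomial of margin $i$. By the Markov property, Condition 1 for $S_i$ holds if and only if $\Phi^{(i)}(L)Z_{S_i,t}$ is uncorrelated with $Z_{t-h}$ for all $h\ge1$. By Lemma 2.1(i),

$$\operatorname{Cov}\big(\Phi^{(i)}(L)Z_{S_i,t},\,Z_{t-h}\big)=\sum_{\lambda\in\Lambda}\lambda^h\,\Phi^{(i)}(1/\lambda)\,v_{\lambda,i}\,w_\lambda^T,\qquad h\ge1.$$

The terms with $\lambda\in\Lambda_i$ vanish by (3) with $J=\emptyset$. For the other roots, $\Phi^{(i)}(1/\lambda)$ is invertible and $w_\lambda\ne0$. The sequences $(\lambda^h)_{h\ge1}$ are linearly independent. So Condition 1 holds if and only if $v_{\lambda,i}=0$ for all $\lambda\notin\Lambda_i$. Time reversal transposes $f$ and hence exchanges $v_\lambda$ and $w_\lambda$, which gives the statement on Condition 2.

Finally, fix $(c_1,\dots,c_n)\in\{1,2\}^n$. We show that at most one model in $\mathcal M(\Omega)$ satisfies Condition $c_i$ for $S_i$ for all $i$. Let $G$ be the union of the blocks with $c_i=1$. For these blocks, the rows of $\Phi$ vanish outside the diagonal block. So $G$ satisfies Condition 1, and $\{Z_{G,t}\}$ is VAR($k$) with $\Phi_{GG}=\operatorname{diag}(\Phi^{(i)}:c_i=1)$. Its innovation covariance matrix is $\Phi_{GG}(1)\Omega_{GG}\Phi_{GG}(1)^T$, so its law is determined.

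By time reversal, $-G$ satisfies Condition 2, and $\{Z_{-G,t}\}$ is also a VAR($k$) process with a determined law. If $G$ or $-G$ is empty, this determines the model. Otherwise, consider the partition $\{G,-G\}$. Its margins, the matrix $\Omega$ and a labelling are all determined. For two blocks $\Psi$ is linear and invertible by Step 2, so (9) has at most one solution. ∎
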